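# Robust Superstability of Data-Driven Learning for All Full-Row Rank Plants: A Forecasting Approach With Asymptotic Gain Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies output tracking for the plant $Y_k=PU_k+N_k$ when $P$ is only known to have full row rank. For each order $r$, one deterministic learning law is constructed that works for all such plants and all disturbances with bounded $r$th differences. The tracking error has an exponentially decaying transient and a finite gain from these differences, and its limit superior is at most twice theirs. For bounded disturbances, the input is bounded, and the factor two holds against the error of every continuous finite-memory predictor of the disturbance, hence against differences of all orders at once. In neither statement can a deterministic law achieve a smaller plant-independent factor. A second law extends the asymptotic result for bounded disturbances to unknown continuous nonlinear plants that satisfy a degree condition. Both laws use growing memory, and no computational efficiency is claimed.

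**Index Terms**—Asymptotic gain, data-driven learning, iterative learning control, model-free system, robust stability, topological degree.

## I. Introduction

Data-driven learning improves the input of a repeated task from the records of earlier trials. Its best known form is iterative learning control (ILC) [1], which can remove a disturbance that repeats exactly. When the disturbance changes between trials, the attainable accuracy depends on how well it can be anticipated. A basic question is how much of this accuracy is lost when the plant is unknown as well.

Meng [2] treated this question for the plant $Y_k=PU_k+N_k$ through *robust $k$-superstability*, which asks that the tracking error be governed by the second difference of $N_k$. The model-free result [2, Theorem 7] obtains this property with an extended state observer (ESO). It assumes, however, a spectral radius condition that contains the unknown $P$. No choice of gains meets the condition for all plants, and the resulting asymptotic error bound has a plant-dependent constant.

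Other approaches relax parts of this requirement. High-order internal models handle disturbances that obey a known recursion [3]. The adaptive ILC of [4] treats nonlinear plants with known regressors and a known parameter ball, and its bound under disturbances contains the initial estimation error. Searching through controllers [5] or adapting a matrix decomposition [6] gives asymptotic stabilization or tracking without signs or parameter bounds. Quantitative disturbance gains are available for a known compact parameter set [7], for known bounds on the singular values of the input matrix [8], and for a known input matrix [9].

Sharp constants are rarer. Sokolov's set-membership controllers use prior parameter information to approach the optimal asymptotic error determined by an all-time bound on the disturbance (see, e.g., [10]). Ho [11] found the exact minimax peak for a scalar system with an unknown pole and a known input gain. The criterion of [2] differs from both, because it compares the error with the *limit superior* of the disturbance differences. Any finite part of the data may thus be badly corrupted without excusing a later error.

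This paper removes the design condition of [2, Theorem 7] and determines the best constant for this criterion. The contributions are as follows.

1. For each $r\ge1$, we give one law that, for every full-row rank $P$ and every $N$ with bounded $\Delta^rN$, ensures a linear gain, an exponential transient, and
$$\limsup_{k\to\infty}\|E_k\|\le2\limsup_{k\to\infty}\|\Delta^rN_k\|$$
for the tracking error $E_k$. If $N$ is bounded, the input is bounded, and $\Delta^rN_k$ can be replaced in this inequality by the error of any continuous finite-memory predictor of $N_k$ (Theorem 1).

2. We prove that two is optimal for deterministic laws in two senses. For a single order and disturbances with bounded $\Delta^rN$, it is the price of not knowing $P$ (Theorem 2). For bounded disturbances, it is unavoidable once attractiveness of the next order is also required, even if $P$ is known (Theorem 3).

3. For bounded disturbances, we extend the asymptotic bound to unknown continuous nonlinear plants that satisfy a degree condition (Theorem 4). For one output, this condition is surjectivity, which is also necessary.

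The design forecasts the next error as a continuous function of the next input, and then seeks an input whose forecast is zero. Several ingredients are borrowed. Listing hypotheses and discarding the falsified ones goes back to [12], [13], and giving priority to an initial segment of the survivors appears in [14]. The topological step is a variant of the fixed-point arguments of defensive forecasting [15] and forecast hedging [16]; see [17] for another use of Brouwer's theorem to select inputs. Probing along coordinate directions and restarting after a failed test follows [8]. What is added here is a continuous forecaster with factor two, a lossless transfer of this factor to tracking, a supervisor that needs no prior bounds, and the matching lower bounds.

Section II states the problem. Section III develops the forecasting tools, and Section IV proves the main result. Section V gives the lower bounds. Section VI treats nonlinear plants and ILC, and Section VII concludes.

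*Notations:* The space $\mathbb R^p$ carries an arbitrary fixed norm, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. The space $\mathbb R^m$ carries the 1-norm and has standard basis $\mathbf e_1,\dots,\mathbf e_m$. Matrix norms are induced, so the norm of a $p\times m$ matrix is its largest column norm. We write $P^+=P^{\mathrm T}(PP^{\mathrm T})^{-1}$ for full-row rank $P$, $[x]_+=\max\{x,0\}$, and $\Delta X_k=X_{k+1}-X_k$.

## II. Problem Statement

### A. Plant and Uncertainties

The data are generated by
$$Y_k=PU_k+N_k,\qquad k=0,1,2,\dots\tag{1}$$
with input $U_k\in\mathbb R^m$, output $Y_k\in\mathbb R^p$, and unknown $P$ and $N_k$. As in [2], let
$$\beta_{\Delta^sN}=\sup_{k\ge0}\|\Delta^sN_k\|,\qquad \beta^{ess}_{\Delta^sN}=\limsup_{k\to\infty}\|\Delta^sN_k\|.$$
We assume $N$ to be bounded only where this is stated. We also measure its unpredictable part by
$$\mu(N)=\inf_{d,F}\ \limsup_{k\to\infty}\|N_k-F(N_{k-1},\dots,N_{k-d})\|,\tag{2}$$
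where $d\ge1$ and $F:(\mathbb R^p)^d\to\mathbb R^p$ is continuous. Taking $F$ to be zero or a polynomial extrapolation shows that $\mu(N)\le\beta^{ess}_{\Delta^sN}$ for all $s\ge0$.

### B. Tracking Objective

For a target $Y_d$, put $E_k=Y_d-Y_k$. A *learning law* is a deterministic rule that gives $U_k$ as a function of $(U_j,E_j)_{j<k}$.

Fix $r\ge1$. For any sequence $X$ and $k\ge r$, define the extrapolation
$$\overline X_k=\sum_{i=1}^r(-1)^{i+1}\binom riX_{k-i},$$
so that $X_k-\overline X_k=\Delta^rX_{k-r}$. With $V_k=U_k-\overline U_k$ and $W_k=N_k-\overline N_k$, the plant (1) yields
$$E_k=\overline E_k-PV_k-W_k,\qquad k\ge r.\tag{3}$$

**Definition 1.** A law makes the plant (1) *robustly $k$-stable of order $r$ with asymptotic gain $\gamma$* if there is a constant $c$ such that, for all $Y_d$ and all $N$ with $\beta_{\Delta^rN}<\infty$:

1. *(boundedness)* $\|E_k\|\le c\,(\beta_{\Delta^rN}+2^{-k}\beta_0)$ for all $k\ge 0$, where $\beta_0=\max_{0\le j<r}\|Y_d-N_j\|$;
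2. *(attractiveness)* $\limsup_{k\to\infty}\|E_k\|\le\gamma\,\beta^{ess}_{\Delta^rN}$.

For $r=2$, this implies robust $k$-superstability in the sense of [2, Definition 2], which allows general comparison functions and considers only bounded $N$. Full row rank of $P$ is necessary, since otherwise some constant disturbance cannot be rejected.

*Remark 1.* The condition of [2, Theorem 7] requires the Schur stability of a matrix that is affine in $P$ and has the eigenvalue one at $P=0$. For fixed gains, it cannot hold on a whole ray $\{\lambda P:\lambda>0\}$. If it did, the coefficients of the characteristic polynomial would be polynomials in $\lambda$ bounded on $(0,\infty)$, hence constant. The matrix would then be Schur stable at $\lambda=0$.

## III. Forecast-Based Input Design

The two lemmas of this section make no assumption on how the data are generated.

### A. A Universal Forecaster

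A *model* is a continuous map $\Psi:\mathbb R^m\times(\mathbb R^{m+p})^d\to\mathbb R^p$ for some $d\ge0$. We abbreviate
$$\Psi_k(U)=\Psi(U,U_{k-1},E_{k-1},\dots,U_{k-d},E_{k-d}),$$
where data with negative indices are zero. A model is called *rational* if it is a polynomial map with rational coefficients.

Fix an enumeration $(\Psi^h,b_h,\kappa_h)$, $h=1,2,\dots$, of all triples formed by a rational model, a positive rational number, and a nonnegative integer. Hypothesis $h$ is *true* if
$$\|E_j-\Psi^h_j(U_j)\|\le b_h\tag{4}$$
for all $j\ge\kappa_h$. Let $\mathcal H_k$ be the set of $h\le k$ such that $\kappa_h\le k$ and (4) holds for $\kappa_h\le j<k$.

Put $\varepsilon_k=1/(k+2)$ and $\omega(y)=\omega_0\sqrt{1+y^{\mathrm T}y}$, where $\omega_0>0$ is small enough that $\omega$ is 1-Lipschitz. Define
$$J_k(U,y)=\sum_{h\in\mathcal H_k}\varepsilon_k^{\,h}\big[\|y-\Psi^h_k(U)\|-b_h\big]_++\varepsilon_k^{\,k+1}\omega(y),\qquad g_k(U)=\arg\min_{y\in\mathbb R^p}J_k(U,y).\tag{5}$$
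The function $g_k$ is determined by the data before iteration $k$.

**Lemma 1.** Each $g_k$ is well defined and continuous. For every data sequence and every rational model $\Psi$,
$$\limsup_{k\to\infty}\|E_k-g_k(U_k)\|\le2\limsup_{k\to\infty}\|E_k-\Psi_k(U_k)\|.\tag{6}$$
If the data are bounded, then (6) holds for every model.

*Proof:* The function $J_k$ is continuous, and it is strictly convex and coercive in $y$. Hence the minimizer exists and is unique, and $g_k$ has a closed graph. The inequality $\varepsilon_k^{k+1}\omega(g_k(U))\le J_k(U,0)$ shows that $g_k$ is locally bounded, so it is continuous.

Suppose that the right side of (6) is finite, and take a rational $b>\limsup_k\|E_k-\Psi_k(U_k)\|$. Some true hypothesis $h$ has $\Psi^h=\Psi$ and $b_h=b$. Each false hypothesis lies outside $\mathcal H_k$ for all large $k$, and only finitely many hypotheses precede $h$. Thus, for all large $k$, we have $h\in\mathcal H_k$, and every $i\in\mathcal H_k$ with $i\le h$ is true.

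For such $k$, the terms of $J_k(U_k,\cdot)$ with $i\le h$ are nonnegative and vanish at $E_k$. The sum of the other terms, including the one with $\omega$, has Lipschitz constant at most
$$\sum_{i>h}\varepsilon_k^{\,i}=\frac{\varepsilon_k^{\,h}}{k+1}.$$
Let $y=g_k(U_k)$. From $J_k(U_k,y)\le J_k(U_k,E_k)$, we obtain
$$\|y-\Psi_k(U_k)\|\le b+\frac{\|y-E_k\|}{k+1}.$$
Since $\|E_k-\Psi_k(U_k)\|\le b$, it follows that $\|y-E_k\|\le2b(1+1/k)$. Letting $k\to\infty$ and then decreasing $b$ proves (6).

If the data are bounded, the arguments of a given model stay in a compact set. On that set the model is a uniform limit of rational models, by the Weierstrass theorem. This proves the last assertion. ∎

### B. From Forecasts to Inputs

Call a continuous map $\psi:\mathbb B\to\mathbb R^p$ *admissible* if it has no zero on $\mathbb S$ and its Brouwer degree at $0$ is nonzero. We use the following standard facts [18, Chapter 1]. Positive multiples of the identity are admissible. An admissible map has a zero. Admissibility is preserved by a change of sign and by homotopies without zeros on $\mathbb S$.

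**Lemma 2.** Let $\psi$ be admissible and $G:\mathbb B\to\mathbb R^p$ be continuous. Then some $v\in\mathbb B$ satisfies
$$G(v)=0,\qquad\text{or}\qquad v\in\mathbb S\ \text{ and }\ G(v)=-\tau\psi(v)\ \text{ for some }\tau>0.\tag{7}$$
For any such $v$ and any $E\in\mathbb R^p$, we have $\|E\|\le\|E-G(v)\|$, provided that $v\notin\mathbb S$ or $\|E-\psi(v)\|\le\|\psi(v)\|/2$.

*Proof:* If (7) has no solution, then $(1-\lambda)\psi+\lambda G$ has no zero on $\mathbb S$ for $\lambda\in[0,1]$. Hence $G$ is admissible and has a zero, which is a contradiction.

The inequality is trivial if $G(v)=0$. Otherwise $v\in\mathbb S$, and the proviso gives $\|E\|\ge\|\psi(v)\|/2\ge\|E-\psi(v)\|$. Choose a linear functional $\ell$ of norm one with $\ell(E)=\|E\|$. Then $\ell(\psi(v))\ge\|E\|-\|E-\psi(v)\|\ge0$, and therefore
$$\|E-G(v)\|\ge\ell(E)+\tau\ell(\psi(v))\ge\|E\|.\qquad∎$$

The solution set of (7) is compact. To make the laws deterministic, we always take its lexicographically least element.

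## IV. Model-Free Design for Linear Plants

To apply Lemma 2, we need a family of inputs on which the error is roughly known. We obtain it by alternating test stages and tracking stages.

### A. Learning Law

For $k\ge r$, put $\sigma_k=\max_{1\le i\le r}\|E_{k-i}\|$. The law $\mathcal L_r$ keeps a *floor* $\underline\rho$, which is initially zero, and operates as follows.

**(S1) Start.** Apply the zero input until the first $t\ge r$ with $\sigma_t>0$. Begin a test stage at iteration $t$.

**(S2) Test stage beginning at $t$.** Let $U^\circ_k$ be the polynomial in $k$ of degree less than $r$ that equals $U_k$ for $t-r\le k<t$. The stage consists of rounds $j=0,1,\dots$. Round $j$ occupies the iterations $t_j\le k<t_{j+1}$, where $t_j=t+jm(r+1)$, and has amplitude
$$a_0=\max\{\underline\rho,\sigma_t\},\qquad a_j=\max\{2a_{j-1},\sigma_{t_j}\}\quad(j\ge1).$$
At $k=t_j+(i-1)(r+1)$, $i=1,\dots,m$, apply the pulse $U_k=U_k^\circ+a_j\mathbf e_i$, and take $(\overline E_k-E_k)/a_j$ as the $i$th column of a matrix $\widehat P$. At the other iterations, apply $U_k=U^\circ_k$.

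The round is accepted if $\widehat P$ has full row rank and
$$\rho:=\frac{a_j}{3^{r+1}\|\widehat P^+\|}\ \ge\ \max\{\underline\rho,\sigma_{t_{j+1}}\}.\tag{8}$$
In that case, begin a tracking stage at $t'=t_{j+1}$ with $\widehat P$, $\rho$, and $a=a_j$. Otherwise, proceed to the next round.

**(S3) Tracking stage beginning at $t'$.** At iteration $k$, set $\rho_k=\max\{\underline\rho,2^{t'-k}\rho\}$ and
$$\phi_k(v)=\overline U_k+\widehat P^+(\overline E_k-\rho_kv)+\xi_k,\qquad v\in\mathbb B,\tag{9}$$
where $\xi_k\in\ker\widehat P$ satisfies $\|\xi_k\|\le a$ and is specified below. Let $v_k$ solve (7) for $G=g_k\circ\phi_k$ and $\psi(v)=\rho_kv$. Apply $U_k=\phi_k(v_k)$, and compute $R_k=E_k-\rho_kv_k$.

If $\|R_k\|>\rho_k/2$, an *alarm* occurs. In that case, reset $\underline\rho$ to $4\|R_k\|$ and begin a test stage at $k+1$.

Every test stage has $a_0>0$, so all amplitudes and all $\rho_k$ are positive.

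It remains to specify $\xi_k$, whose only purpose is to keep redundant inputs bounded. If $m=p$, take $\xi_k=0$. If $m>p$, let $\Pi=I-\widehat P^+\widehat P$ and $D_k=\Pi U_k$. By (9), $D_k-\overline D_k=\xi_k$. We may therefore prescribe $D_k\in\ker\widehat P$ for $k\ge t'$, as long as its $r$th differences have norm at most $a$. We do so in two phases.

*Braking.* Let $q$ be the polynomial of degree less than $r$ that interpolates $D_{t'-r},\dots,D_{t'-1}$. Fix a smooth function $\theta$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Prescribe
$$D_k=\theta\big((k-t')/T\big)\,q(k),\qquad t'\le k<t'+T+r.$$
By the Leibniz rule, the $r$th derivative of $x\mapsto\theta((x-t')/T)q(x)$ is $O(1/T)$ uniformly in $x$, and so are its $r$th differences. Take the least integer $T\ge1$ for which these differences have norm at most $a$. This phase ends with $r$ zero values of $D_k$.

*Excursions.* Choose, by a fixed rule, a basis $z_1,\dots,z_{m-p}$ of $\ker\widehat P$ consisting of unit vectors. Put $M_k=\max_{j<k}\|U_j\|$. Excursion $n=1,2,\dots$ begins as soon as braking and the earlier excursions have ended and $M_k\ge n^2$. For each $l$ in turn, it moves $D_k$ along the segment from $0$ to $nz_l$ and back, in equal steps of norm at most $2^{1-r}a$. Between excursions, $D_k=0$. The $r$th differences then have norm at most $a$, and after braking
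$$\|D_k\|\le\sqrt{M_k}.\tag{10}$$

### B. Analysis of the Stages

In this subsection, $P$ has full row rank and $\beta:=\beta_{\Delta^rN}<\infty$. The letter $c$ denotes constants that depend only on $P$, $r$, and the norm.

**Lemma 3.** In every round, $\|\widehat P-P\|\le\beta/a_j$. Every test stage ends. Its errors and its accepted value of $\rho$ are at most $c\max\{a_0,\beta\}$. If $a_0\ge\beta$, the stage lasts at most $c$ iterations.

*Proof:* The input equals $U^\circ$ during the $r$ iterations before each pulse. Hence $V_k=a_j\mathbf e_i$ at the pulse, and (3) shows that the $i$th column of $\widehat P-P$ is $W_k/a_j$. This proves the first claim. Since $\|\widehat P\|\|\widehat P^+\|\ge1$, it also gives
$$\rho\le a_j\|\widehat P\|\le\|P\|a_j+\beta.\tag{11}$$

Let $E^\circ_k=Y_d-PU^\circ_k-N_k$. Its $r$th differences have norm at most $\beta$, and it agrees with $E_k$ on the $r$ iterations before each round. Summing $r$ times yields
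$$\|E^\circ_{t_j+n}\|\le c(n+1)^r(\sigma_{t_j}+\beta)\le c(n+1)^r(a_j+\beta),\qquad n\ge0.\tag{12}$$
In round $j$ we have $\|E_k-E_k^\circ\|\le\|P\|a_j$, so all errors in that round are at most $c(a_j+\beta)$. In view of (11), it remains to bound the amplitudes and the duration.

If the stage ends in a round with $a_j<\beta$, there is nothing more to prove. Otherwise, since the amplitudes at least double, there is a first round $J$ with $a_J\ge\beta$. If $J>0$, then (12) for round $J-1$ gives $a_J\le c\beta$. In all cases, therefore, $a_J\le c\max\{a_0,\beta\}$. As long as the stage continues, (12) for round $J$ and the amplitude recursion give
$$\sigma_{t_{J+n}}\le c(n+1)^ra_J,\qquad 2^na_J\le a_{J+n}\le c\,2^na_J.$$

Choose $\delta>0$ such that $\|\widehat P-P\|\le\delta$ implies that $\widehat P$ has full row rank and $\|\widehat P^+\|\le1/\delta$. This applies in round $J+n$ once $2^{-n}\le\delta$. The left side of (8) is then at least $3^{-r-1}\delta\,2^na_J$. The right side is at most $c(n+2)^ra_J$, because $\underline\rho\le a_0\le a_J$. Hence some round $J+n$ with $n\le c$ is accepted, and all amplitudes are at most $c\max\{a_0,\beta\}$. Finally, $J=0$ if $a_0\ge\beta$. ∎

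**Lemma 4.** At every iteration of a tracking stage, including one at which an alarm occurs,
$$\|V_k\|\le2a,\qquad\|R_k\|\le3\beta,\qquad\|E_k\|\le\rho_k+3\beta.\tag{13}$$
There are finitely many alarms, and each test stage that follows an alarm has $a_0\le6\cdot2^r\beta$.

*Proof:* We first check that
$$\|E_{k-i}\|\le\tfrac32\,2^i\rho_k,\qquad1\le i\le r.\tag{14}$$
If $k-i\ge t'$, there was no alarm at $k-i$, so $\|E_{k-i}\|\le\frac32\rho_{k-i}\le\frac32 2^i\rho_k$. If $k-i<t'$, then (8) gives $\|E_{k-i}\|\le\rho\le2^{k-t'}\rho_k\le2^i\rho_k$.

By (8), we also have $\rho_k\le\rho$. Thus (14) implies
$$\|\overline E_k-\rho_kv_k\|\le\big(\tfrac32(3^r-1)+1\big)\rho_k\le3^{r+1}\rho.$$
With (8) and (9), this gives $\|V_k\|\le2a$. Moreover, $\widehat PV_k=\overline E_k-\rho_kv_k$, so (3) becomes
$$R_k=(\widehat P-P)V_k-W_k.$$
The bound $\|\widehat P-P\|\le\beta/a$ now yields the rest of (13).

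At an alarm, the new floor $4\|R_k\|$ lies in $(2\rho_k,12\beta]$. It is positive and exceeds twice the old floor, so only finitely many alarms can occur. An alarm also implies $\rho_k<6\beta$. Then (13) and (14) give $\sigma_{k+1}\le9\cdot2^{r-1}\beta$, and the bound on $a_0$ follows. ∎

By Lemmas 3 and 4, either (S1) never ends, in which case $U_k\equiv0$ and $E_k\equiv0$, or there is a *final tracking stage* of infinite length. The matrix $\widehat P$ of that stage need not be close to $P$, and $P\widehat P^+$ may even be singular. The excursions ensure a bounded input nonetheless.

**Lemma 5.** If $N$ is bounded, then $U$ is bounded.

*Proof:* Consider the final tracking stage. By (13), $E_k$ is bounded, and hence so is $PU_k=Y_d-E_k-N_k$. This settles the case $m=p$.

Let $m>p$, and suppose that $U$ is unbounded. Then all excursions take place. Since $U_k-P^+PU_k\in\ker P$, the vectors $D_k$ stay within a bounded distance of the subspace $\Pi(\ker P)$. They include $nz_l$ for all $n$ and $l$, so each $z_l$ lies in this subspace.

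Thus $\Pi$ maps $\ker P$ onto $\ker\widehat P$. Both kernels have dimension $m-p$, so $\Pi$ is injective on $\ker P$. Consequently, the linear map $u\mapsto(Pu,\Pi u)$ is injective. By (10), there is a finite $c'$ such that $\|U_k\|\le c'(1+\sqrt{M_k})$ for all large $k$. Then
$$M_{k+1}\le\max\big\{M_k,\ c'(1+\sqrt{M_k})\big\},$$
which makes $M_k$ bounded, a contradiction. ∎

### C. Main Result

**Theorem 1.** Let $r\ge1$. The law $\mathcal L_r$, which depends only on $m$, $p$, $r$, and the norm, makes every plant (1) with full-row rank $P$ robustly $k$-stable of order $r$ with asymptotic gain two. More precisely, the following hold whenever $\beta_{\Delta^rN}<\infty$.

1. With a constant $c$ that depends only on $P$, $r$, and the norm,
$$\|E_k\|\le c\,(\beta_{\Delta^rN}+2^{-k}\beta_0),\qquad k\ge0.\tag{15}$$
2. For every $s\ge r$,
$$\limsup_{k\to\infty}\|E_k\|\le2\beta^{ess}_{\Delta^sN}.\tag{16}$$
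3. If $N$ is bounded, then $U$ is bounded and
$$\limsup_{k\to\infty}\|E_k\|\le2\mu(N)\le2\inf_{s\ge0}\beta^{ess}_{\Delta^sN}.\tag{17}$$

*Proof:* We may assume that (S1) ends. Write $\beta=\beta_{\Delta^rN}$.

*Step i): Boundedness.* By Lemma 3 and (13), a test stage with $a_0\le6\cdot2^r\beta$ and the tracking stage after it have all their errors at most $c\beta$. By Lemma 4, this covers every iteration after the first alarm. For the earlier iterations, there are three cases.

If $\beta_0=0$, the only nonzero error in (S1) is its last one, which equals $-W_k$ by (3). The first test stage then has $a_0\le\beta$, and the same estimate applies.

If $0<\beta_0\le\beta$, the errors in (S1) are at most $\beta$, and the first test stage has $a_0=\beta_0\le\beta$. The same estimate applies again.

If $\beta_0>\beta$, the first test stage begins at $r$ with $a_0=\beta_0$. By Lemma 3, the first tracking stage begins at some $t'\le c$, and both $\rho$ and all earlier errors are at most $c\beta_0$. The floor is still zero in this stage, so (13) gives
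$$\|E_k\|\le2^{t'-k}\rho+3\beta\le c\,2^{-k}\beta_0+3\beta.$$
This proves (15).

*Step ii): Attractiveness.* The final tracking stage has no alarm, so $\|E_k-\rho_kv_k\|\le\rho_k/2$ throughout it. Lemma 2 then gives
$$\|E_k\|\le\|E_k-g_k(U_k)\|\quad\text{for all large }k.\tag{18}$$
Let $s\ge r$. For a matrix $P'$ with rational entries, consider the rational model determined by
$$\Psi_k(U_k)=\sum_{i=1}^s(-1)^{i+1}\binom siE_{k-i}-P'\Delta^sU_{k-s}.$$
By (1), for $k\ge s$,
$$E_k-\Psi_k(U_k)=(P'-P)\Delta^sU_{k-s}-\Delta^sN_{k-s}.$$
By (13), $\|\Delta^sU_{k-s}\|\le2^{s-r+1}a$ for all large $k$. Lemma 1 and (18) yield
$$\limsup_{k\to\infty}\|E_k\|\le2\beta^{ess}_{\Delta^sN}+2^{s-r+2}a\|P'-P\|.$$
The trajectory does not depend on $P'$, so letting $P'\to P$ proves (16).

*Step iii): Bounded disturbances.* By Lemma 5 and (15), the data are bounded. For any continuous $F$,
$$\Psi_k(U)=Y_d-PU-F(N_{k-1},\dots,N_{k-d}),\qquad N_j=Y_d-E_j-PU_j,\tag{19}$$
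defines a model. Its error satisfies $\|E_k-\Psi_k(U_k)\|=\|N_k-F(N_{k-1},\dots,N_{k-d})\|$ for $k\ge d$. Applying Lemma 1 and (18), and taking the infimum over $d$ and $F$, proves (17). ∎

*Remark 2.* For $r=2$, Theorem 1 gives the robust $k$-stability and $k$-superstability of [2, Theorem 7] under the necessary rank condition alone. The asymptotic gain no longer depends on the plant, its dimensions, or the norm.

*Remark 3.* The proof of (15) works for any $v_k\in\mathbb B$. Hence the explicit choice $v_k=0$, $\xi_k=0$ already gives boundedness. The forecaster is used only for (16) and (17). It requires growing memory and the solution of (7), and we obtain no rate at which these two bounds are approached.

## V. Optimality of the Asymptotic Gain

### A. Unknown Plant and a Single Order

Fix a learning law and a target. Let $\gamma_r(P)$ be the least $\gamma\ge0$ for which the attractiveness in Definition 1 holds for all $N$ with $\beta_{\Delta^rN}<\infty$. Set $\gamma_r(P)=\infty$ if there is no such $\gamma$. When $P$ is known, the law $V_k=P^+\overline E_k$ gives $E_k=-W_k$, and so $\gamma_r(P)=1$.

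**Theorem 2.** For every deterministic learning law, every $r\ge1$, every full-row rank $P$, and every $\epsilon\in(0,1]$,
$$\gamma_r(P)+\epsilon\,\gamma_r(\epsilon P)\ge2.\tag{20}$$
Hence no such law has a common asymptotic gain below two on the plants $\epsilon P$, $0<\epsilon\le1$.

*Proof:* Fix $\eta\in(0,1]$ and a vector $x$ with $\|x\|=\eta$. We construct a disturbance for the plant $P$. Let $N_k=0$ for $k<r$. For $k\ge r$, the vector $Z_k=\overline E_k-PV_k$ is determined before $N_k$ is chosen, and $E_k=Z_k-W_k$. Choose $N_k$ so that
$$W_k=\begin{cases}Z_k-x,&\text{if }\|Z_k-x\|\le1,\\-Z_k/\|Z_k\|,&\text{otherwise.}\end{cases}$$
Then $\beta_{\Delta^rN}\le1$. In the first case, $E_k=x$. In the second case, $\|Z_k\|>1-\eta$ and $\|E_k\|=\|Z_k\|+1>2-\eta$.

If the second case occurs infinitely often, then $\gamma_r(P)\ge2-\eta$. Otherwise $E_k=x$ for all large $k$, so $Y_k$ is eventually constant. Define the sequence
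$$N'_k=\epsilon N_k+(1-\epsilon)Y_k.$$
Since $\epsilon PU_k+N'_k=Y_k$, induction on $k$ shows that the law produces the same data for $(\epsilon P,N')$ as for $(P,N)$. But $\beta^{ess}_{\Delta^rN'}\le\epsilon$. We have thus proved that
$$\gamma_r(P)\ge2-\eta\qquad\text{or}\qquad\epsilon\,\gamma_r(\epsilon P)\ge\eta.$$
Taking $\eta=\epsilon=1$ shows that $\gamma_r(P)\ge1$. If $\gamma_r(P)\ge2$, then (20) is clear. Otherwise, let $\eta$ increase to $2-\gamma_r(P)$. Finally, a common gain $\gamma$ satisfies $(1+\epsilon)\gamma\ge2$ for all $\epsilon\in(0,1]$, so $\gamma\ge2$. ∎

### B. Bounded Disturbances and Two Orders

The disturbances in the preceding proof may be unbounded. The next result uses only bounded ones and shows that the factor in (17) cannot be reduced.

**Theorem 3.** Fix $P$ and $s\ge0$, and consider a deterministic law, which may depend on $P$. Suppose that there are a class $\mathcal K$ function $\chi$ and a constant $\gamma\ge0$ such that, for all bounded $N$,
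$$\limsup_{k\to\infty}\|E_k\|\le\min\big\{\gamma\beta^{ess}_{\Delta^sN},\ \chi(\beta^{ess}_{\Delta^{s+1}N})\big\}.$$
Then $\gamma\ge2$.

*Proof:* Let $z$ denote the backward shift. Fix a unit vector $x$ and an integer $H\ge2$. Let $N^0$ be the sinusoid of period $2H$ with
$$(1-z)^sN^0_k=\cos(\pi k/H)\,x.$$
Then $\beta_{\Delta^{s+1}N^0}\le\pi/H$. Define
$$A(z)=2^{-s}\sum_{j=1}^{2^s}z^{(2j-1)H},\qquad Q(z)=\Big(\frac{1-A(z)}{1-z}\Big)^s=\sum_{i\ge0}Q_iz^i.$$
Since $A(1)=1$, $Q$ is a polynomial, and $Q_0=1$. For $l\ge1$, the coefficients of $A^l$ lie in $[0,2^{-s}]$. They vanish except at powers $z^{nH}$ with $n\ge1$ and $n\equiv l\pmod2$. The binomial theorem therefore gives
$$(1-z)^sQ(z)=(1-A(z))^s=\sum_{n\ge0}(-1)^n\alpha_nz^{nH},\qquad0\le\alpha_n\le1.\tag{21}$$

For a multiple $t$ of $2H$, a *bump at $t$* adds $-2Q_ix$ to $N_{t+i}$ for each $i\ge0$. By (21), it changes $(1-z)^sN^0_k$ only at $k=t+nH$, where the value $(-1)^nx$ becomes $(-1)^n(1-2\alpha_n)x$. This value still has norm at most one. Hence adding to $N^0$ any family of bumps, spaced more than $s\deg A$ apart, gives a bounded sequence with $\beta_{\Delta^sN}\le1$.

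We place the bumps inductively. After finitely many have been placed, the disturbance eventually equals $N^0$. Therefore
$$\|E_k\|\le\eta_H:=\chi(\pi/H)+1/H\quad\text{for all large }k.$$
Place the next bump at a multiple $t$ of $2H$ in this range, respecting the spacing. This leaves $U_t$ and all earlier data unchanged and adds $2x$ to $E_t$. Thus $\|E_t\|\ge2-\eta_H$, and later bumps do not affect this inequality.

The limiting disturbance is bounded, has $\beta_{\Delta^sN}\le1$, and gives $\limsup_k\|E_k\|\ge2-\eta_H$. Letting $H\to\infty$ proves $\gamma\ge2$. ∎

*Remark 4.* With $s=1$, Theorem 3 shows that every robustly $k$-superstable law, including the ESO laws of [2], has asymptotic gain at least two with respect to $\Delta N$. The law $\mathcal L_2$ attains this value for bounded $N$ without knowing $P$. One case is not settled by Theorems 2 and 3: the best constant when only one order is required and only bounded disturbances are allowed.

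## VI. Extensions and Applications

### A. Nonlinear Plants

Consider now
$$Y_k=f(U_k)+N_k\tag{22}$$
with an unknown continuous map $f:\mathbb R^m\to\mathbb R^p$. The rank condition is replaced by the following one.

**(D)** For every $M>0$, there is a continuous $\phi:\mathbb B\to\mathbb R^m$ such that $f\circ\phi$ is admissible and $\|f(\phi(v))\|\ge M$ for all $v\in\mathbb S$.

Enumerate all pairs $(\phi^j,\psi^j)$ of polynomial maps with rational coefficients such that $\phi^j:\mathbb B\to\mathbb R^m$ and $\psi^j$ is admissible. The law $\mathcal L_*$ starts with $j=1$. At iteration $k$, it solves (7) for $G=g_k\circ\phi^j$ and $\psi=\psi^j$, and applies $U_k=\phi^j(v_k)$. It then increases $j$ by one if $\|E_k\|>\|E_k-g_k(U_k)\|$.

**Theorem 4.** For every continuous $f$ satisfying (D), every target, and every bounded $N$, the law $\mathcal L_*$ keeps the input and output of (22) bounded and achieves (17).

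*Proof:* Let $b=\|Y_d\|+\sup_k\|N_k\|$. Take $\phi$ from (D) with $M=2b+1$, and put $\psi=-f\circ\phi$. Then $\psi$ is admissible, and
$$\|f(\phi(v))+\psi(v)\|+b<\|\psi(v)\|/2,\qquad v\in\mathbb S.$$
By compactness and the continuity of $f$, both properties survive small uniform perturbations of $\phi$ and $\psi$. They therefore hold for some listed pair, with index $j_*$.

While this pair is in use, $v_k\in\mathbb S$ implies $\|E_k-\psi^{j_*}(v_k)\|\le\|\psi^{j_*}(v_k)\|/2$. By Lemma 2, the index never passes $j_*$. Hence it is eventually constant, and (18) holds.

All inputs lie in the compact set $\bigcup_{j\le j_*}\phi^j(\mathbb B)$, so the data are bounded. Step iii) of the proof of Theorem 1 now applies, with $f(U)$ and $f(U_j)$ in place of $PU$ and $PU_j$ in (19). ∎

*Remark 5.* Condition (D) holds if $f$ has a continuous right inverse $f^-$, as $\phi(v)=f^-(Mv)$ shows. For $p=1$, it holds for every continuous surjection: let $\phi$ parametrize a segment from a point where $f$ is very negative to one where it is very positive. Surjectivity is necessary for the conclusion of Theorem 4, because every constant disturbance must be rejected with a bounded input. Thus Theorem 4 covers the largest possible class of continuous single-output plants. No transient bound like (15) is asserted for $\mathcal L_*$.

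### B. Applications to ILC

For a linear system $(A,B,C)$ repeated over a finite horizon, stacking the samples of one trial gives (1), with initial shifts and disturbances collected in $N_k$ [2, Section VI]. The matrix $P$ is block triangular with diagonal blocks $CB$. Theorem 1 therefore applies whenever $CB$ has full row rank, with no estimate of $A$, $B$, or $C$.

Theorem 4 covers the system
$$x_k(t+1)=A(x_k(t))+B(x_k(t))u_k(t),\qquad y_k(t)=Cx_k(t)+n_k(t),$$
with an iteration-invariant initial state and bounded $n_k(t)$. It suffices that $A(\cdot)$ and $B(\cdot)$ be continuous and that $CB(x)$ have full row rank for all $x$. Indeed, the recursion
$$u(t)=\big(CB(x(t))\big)^+\big(y(t+1)-CA(x(t))\big)$$
defines a continuous right inverse of the stacked noise-free map.

### C. Disturbances That Are Rejected Completely

Perfect tracking is guaranteed in [2] when $N$ is bounded and $\Delta^2N_k\to0$. These assumptions already force $\Delta N_k\to0$. To see this, let $k\to\infty$ and then $n\to\infty$ in
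$$\Delta N_k=\frac{N_{k+n}-N_k}{n}-\frac1n\sum_{i=0}^{n-2}(n-1-i)\Delta^2N_{k+i}.$$
By (17), the present laws give $E_k\to0$ for every bounded $N$ with $\mu(N)=0$. This includes two further classes.

1. Sums of a Bohr almost periodic sequence, with unknown frequencies, and a bounded sequence whose first difference tends to zero. In (2), use the predictor $N_{k-d}$, where $d$ is an $\epsilon$-almost period, and let $\epsilon\to0$.
2. Bounded solutions of $N_k=F(N_{k-1},\dots,N_{k-d})+o(1)$ with unknown $d$ and unknown continuous $F$. An example is the chaotic recursion $N_k=4N_{k-1}(1-N_{k-1})$ on $[0,1]$.

No finite-dimensional linear time-invariant law, and so no ESO law, rejects even all sinusoids. Its transfer matrix from $N$ to $E$ is rational and equals $-I$ at infinity, so it vanishes at only finitely many frequencies.

## VII. Conclusions

Robust $k$-superstability of any prescribed order can be achieved by one learning law for all full-row rank plants, with asymptotic gain two. Among deterministic laws, this gain is optimal for disturbances with bounded differences of that order, and also for bounded disturbances when the next order is required as well. For bounded disturbances, the same factor holds against all continuous finite-memory predictors and extends to nonlinear plants satisfying (D). Efficient implementations, convergence rates, and the constant left open in Remark 4 remain to be studied.
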